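# One Antenna Each, K/log K Together: Limits of CSI-Unaware Over-the-Air Vector Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** VecComp computes a vector function of the data of $K$ nodes over a fading channel without channel state information (CSI) at the transmitters. Its sufficient number of receive antennas is linear in the number of outputs and carries a factor $K^2$. We ask how far arbitrary encoders and decoders can reduce this number. We consider exact computation on worst-case inputs, in one use of an i.i.d. Rayleigh channel known only to the receiver, with a fixed alphabet and a sufficiently small error probability.

The answer is not additive over outputs. Two one-bit functions of ternary inputs each need one antenna at a constant power. Together, at any polynomially bounded power $P\ge1$, they need $K/\log_2(KP)$ antennas, with a leading constant that tends to one as the error probability vanishes. For every symmetric vector function, we show that a semidefinite program of size independent of $K$ determines the least number of antennas up to logarithmic factors. For functions of the set of values present, this gives a dichotomy: either one antenna suffices at some polynomial power, or $\Theta(K/\log K)$ antennas are needed at every polynomial power. The maximum of $Q$-ary inputs needs $K^{1-1/(Q-1)+o(1)}$ antennas at constant power.

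## I. Introduction

Over-the-air computation (OAC) uses the addition performed by a wireless channel to evaluate a function of distributed data [1]. ChannelComp [2] handles arbitrary functions on finite alphabets by designing the constellation around the function. VecComp [3], due to Razavikia, da Silva and Fischione, extends this to $L$ outputs and to nodes without CSI. Each output gets its own stream, and an array at the computation point (CP) averages the fading out.

The price is paid in receive antennas. The sufficient condition in [3, Thm. 1] carries the factor $LK^2/\epsilon^2$, where $\epsilon$ is the tolerated error in the aggregated signal. One might hope that a better design would charge each output only what it needs, and that these charges would add up.

They do not. Suppose that each sensor reads *low*, *normal* or *high*. One antenna tells whether some sensor is high: the high sensors transmit and the CP measures energy. One antenna likewise tells whether some sensor is low. Now ask both questions in one channel use. A lone high sensor is hidden by a crowd of low and normal ones, unless the low and normal signals are much closer together than the normal and high signals. Seeing a lone low sensor requires the opposite. We prove that the only way out is to decode one bit from almost every node.

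### A. Literature Review

Receive arrays replace transmitter CSI in [3]–[5], where a linear combiner estimates a sum. Energy detection serves the same purpose in [6]. Extrema can be found by successive rounds of OR queries, with the minimum obtained by repeating the procedure for the maximum [7]. Giridhar and Kumar [8] separated symmetric functions into type-threshold and type-sensitive classes, and [9] computes the former through interaction. Type-based OAC [10] recovers the histogram by giving each value its own channel resource. In these schemes, different questions can use different slots or frequencies, so they do not compete.

Recent limits for OAC assume globally known channels [11] or channels that have already been equalized [12]. The closest converse in spirit is [13], which shows that computing is about as hard as decoding for most functions over most deterministic two-user channels. We know of no published characterization of the antenna count for nonlinear functions of worst-case inputs.

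Several of our tools come from elsewhere. Hiding one coordinate in a noisy crowd and adding up per-coordinate informations is the method of [14]. Bounding a number of measurements by a Gaussian capacity appears in [15]. Our comparison of different signal amplitudes rests on Schoenberg's Gaussian-mixture form of radial kernels [16]. Our decoder estimates each coordinate to an accuracy set by the residual energy, as Count-Sketch does [17]. The cost of decoding all inputs (Lemma 2) is a standard entropy-over-capacity threshold; compare [18].

Two challenges remain:

- **Arbitrary encoders:** A converse must allow any number of transmit antennas, shared random beamformers, and a different constellation at each node.
- **Worst-case inputs:** The interference depends on the data and may be too strong to remove. The decoder must recognize when the unresolved symbols cannot affect the answer.

### B. Our Contributions

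All results concern the one-shot Rayleigh model of Section II.

- **Failure of additivity:** We give two one-antenna functions whose joint computation needs order $K/\log(KP)$ antennas for every error probability $\delta<1/4$. For polynomially bounded $P\ge1$, the leading constant is sharp as $\delta\to0$ (Theorem 1).
- **All symmetric functions:** For $\delta\le1/(16Q^4)$, we determine the antenna count up to factors polynomial in the alphabet size $Q$ and logarithmic in $K$, $P$ and $1/\delta$ (Theorem 2).
- **Trees on the alphabet:** For functions of the set of values present, and the same range of $\delta$, the exponent of the antenna count is given by the depth of a tree (Theorem 3). If no tree exists, two of the outputs are already in conflict (Proposition 2).

### C. Document Organization

Section II gives the model. Section III treats two outputs, Section IV treats general symmetric functions, and Section V works out special cases. Section VI concludes. The proofs are in the Appendix.

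### D. Notation

We write $[K]=\{1,\dots,K\}$ and $\mathcal Q=\{0,\dots,Q-1\}$, with $Q\ge2$. An unordered pair of distinct symbols is written $ab$. The number of entries of a vector $\mathbf t$ equal to $c$ is $n_c(\mathbf t)$. For $0\le\varepsilon\le1/2$, let
$$\kappa(\varepsilon)=1-2\sqrt{\varepsilon(1-\varepsilon)}.$$
This function is decreasing and is at least $1-2\sqrt\varepsilon$.

## II. System Model and Problem Formulation

### A. System Model

Node $k$ holds $s_k\in\mathcal Q$ and has $N_t$ antennas. It sends $\mathbf x_k=\mathscr E_k(s_k,\omega)\in\mathbb C^{N_t}$, subject to $\|\mathbf x_k\|^2\le P$. The seed $\omega$ is known to all nodes and to the CP. The CP has $N_r$ antennas and observes
$$\mathbf y=\sum_{k=1}^K\mathbf H_k\mathbf x_k+\mathbf z .$$
The entries of the matrices $\mathbf H_k\in\mathbb C^{N_r\times N_t}$ and of $\mathbf z$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of $\omega$. The CP knows $\mathbf H=(\mathbf H_1,\dots,\mathbf H_K)$ and outputs $\mathscr T(\mathbf y,\mathbf H,\omega)$.

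This is the uncorrelated model of [3] after path-loss compensation. The random beamformers of VecComp are absorbed into $\mathscr E_k$, and its combiner and look-up tables into $\mathscr T$.

### B. Problem Formulation

Let $\mathbf f:\mathcal Q^K\to\mathbb R^L$ and $0<\delta<1$. We denote by $N^\star(\mathbf f,P,\delta)$ the least $N_r\ge1$ for which some $N_t$, encoders and decoder achieve
$$\mathbb P\big[\mathscr T(\mathbf y,\mathbf H,\omega)\ne\mathbf f(\mathbf s)\big]\le\delta\qquad\text{for every }\mathbf s\in\mathcal Q^K .$$

**Remark 1.** Our lower bounds remain valid when the CP has only a noisy estimate of $\mathbf H$. Our upper bounds assume exact receiver CSI. They use $N_t=1$, no seed, and the same constellation at every node.

## III. Interference Between Outputs

### A. How Well Can a Crowd Hide One Node?

Both of our converses rest on the following lemma.

**Lemma 1.** *Fix $\omega$, and let $S_0,\dots,S_m$ be disjoint sets of nodes. The inputs in $S_j$ take one of two prescribed assignments according to a sign $\xi_j$. The signs are independent and uniform, and all other inputs are fixed. Let $\mathbf x_k^\pm$ be the two resulting signals of node $k$, and put*
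$$p_j=\tfrac14\sum_{k\in S_j}\|\mathbf x_k^+-\mathbf x_k^-\|^2 .$$
*If $\xi_0$ can be guessed from $(\mathbf y,\mathbf H)$ with error probability at most $\varepsilon<1/2$, then $N_rp_0\ge\kappa(\varepsilon)$ and*
$$\kappa(\varepsilon)\sum_{j=1}^m\min\Big\{1,\frac{p_j}{p_0}\Big\}\le N_r\log_2(1+KP).\tag{1}$$

*Proof.* See Appendix A. ∎

In words, a receiver that can detect one small change can also detect every larger change in the crowd, whether or not the function depends on it. Each detected change uses up capacity.

### B. How Many Antennas Do Two Outputs Need?

For $Q=3$, define the two alarms
$$f_+(\mathbf s)=\mathbf 1\{s_k=2\text{ for some }k\},\qquad f_-(\mathbf s)=\mathbf 1\{s_k=0\text{ for some }k\}.$$
For $\delta<1/4$, let
$$c(\delta)=\sup_{4\delta<\eta<1}(1-\eta)\,\kappa(2\delta/\eta)>0.$$
The choice $\eta=\delta^{1/3}$ shows that $c(\delta)\ge1-4\delta^{1/3}$ for small $\delta$.

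**Theorem 1.** *Let $Q=3$, and let $\mathbf f$ be either $(f_+,f_-)$ or $(\max_ks_k,\min_ks_k)$.*

*(a) If $P\ge\delta^{-1}\ln(1/\delta)$, then $N^\star(f_+,P,\delta)=N^\star(f_-,P,\delta)=1$ for every $K$.*

*(b) For all $K$, $P>0$ and $\delta<1/4$,*
$$N^\star(\mathbf f,P,\delta)\ge\frac{c(\delta)K-1}{\log_2(1+KP)} .$$

*(c) Fix $\delta$ and $\beta\ge0$. If $1\le P\le K^\beta$ and $K\to\infty$, then*
$$N^\star(\mathbf f,P,\delta)\le(1+o(1))\frac{K}{\log_2(KP)} .$$

*Proof.* See Appendix D. ∎

Two time slots and one antenna answer both questions at constant power. One slot and a bounded number of antennas require power exponential in $K$, however many transmit antennas the nodes have. By restricting the inputs, part (b) also applies to $(\max,\min)$ for every $Q\ge3$.

**Remark 2.** Theorem 1 does not contradict [3, Thm. 1], which is only a sufficient condition. It shows that no guarantee of the form "$L$ times the cost of the hardest output" is possible.

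## IV. Constellation Design for Symmetric Vector Functions

### A. The Design Program

Let $\mathbf f$ be invariant under permutations of its arguments. A *background* $\mathbf t\in\mathcal Q^{K-1}$ *separates* the pair $ab$ if $\mathbf f(a,\mathbf t)\ne\mathbf f(b,\mathbf t)$. The pair is *relevant* if some background separates it. For a relevant pair $ab$ and any pair $cd$, possibly equal to $ab$, define
$$m(ab,cd)=\max\big\{\min\{n_c(\mathbf t),n_d(\mathbf t)\}:\ \mathbf t\text{ separates }ab\big\}.$$
This is the size of the largest crowd of $c$'s and $d$'s in which a single change from $a$ to $b$ must still be noticed.

A constellation is a map $\mathbf x$ from $\mathcal Q$ to a complex Euclidean space. Write $\Delta_{ab}=\|\mathbf x(a)-\mathbf x(b)\|^2$. For an integer $M\ge1$, we call the constellation *$M$-admissible* if every relevant pair $ab$ satisfies
$$M\Delta_{ab}\ge1,\tag{2}$$
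$$M\Delta_{ab}\ge m(ab,cd)\,\Delta_{cd}\qquad\text{whenever }m(ab,cd)>M.\tag{3}$$
Condition (2) lifts the change above the noise. Condition (3) lifts it above every crowd that is too large to decode.

Let $\nu(\mathbf f,P)$ be the least $M$ for which an $M$-admissible constellation with $\max_a\|\mathbf x(a)\|^2\le P$ exists. For each $M$, this is a semidefinite feasibility problem in a $Q\times Q$ Gram matrix. Conditions (2) and (3) contribute at most $\binom Q2+\binom Q2^2\le Q^4/4$ linear constraints, regardless of $K$ and $L$.

### B. The Program Determines the Antenna Count

**Theorem 2.** *For every symmetric $\mathbf f$, every $P>0$ and every $\delta\le1/(16Q^4)$,*
$$\frac{\nu(\mathbf f,P)}{3Q^4\log_2(2+KP)}\ \le\ N^\star(\mathbf f,P,\delta)\ \le\ 200\,Q^4\,\nu(\mathbf f,P)\ln\frac{KQ}{\delta}.$$

The upper bound comes from the following statement, which holds for every $\delta\in(0,1)$.

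**Proposition 1.** *Suppose that all nodes use a scalar constellation $x:\mathcal Q\to\mathbb C$ that is $M$-admissible for a symmetric function $\mathbf f$. Then $200\,QM\ln(KQ/\delta)$ receive antennas suffice for error probability $\delta$.*

*Proof of Theorem 2 and Proposition 1.* See Appendix C. ∎

The constraints of a vector function are the union of the constraints of its outputs, and *one* constellation must satisfy them all. What matters is therefore the compatibility of the outputs rather than their number. Transmit arrays, random beamformers and node-dependent constellations gain at most the ratio between the two bounds in Theorem 2.

**Remark 3.** Taking $cd=ab$ in (3) shows that $\nu\ge m(ab,ab)$ for every relevant pair. For $Q=2$ and nonconstant $\mathbf f$, we get $\nu=\max\{m(01,01),\lceil1/(4P)\rceil\}$, which is the largest value of $\nu$ among the outputs. Conflicts thus require at least three symbols.

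## V. Special Cases

### A. Special Case I: Functions of the Set of Values

Let $\mathbf f(\mathbf s)=g(\{s_1,\dots,s_K\})$, where $g$ is defined on the nonempty subsets of $\mathcal Q$. Extrema, ranges, alarms and the number of distinct values all have this form.

A *hierarchy of depth $D$* is a sequence of partitions $\Pi_0,\dots,\Pi_D$ of $\mathcal Q$, each refining the next, with $\Pi_D=\{\mathcal Q\}$. For a nonempty set $B$, let $\ell(B)$ be the least $j$ such that $B$ lies in a block of $\Pi_j$, and let $\langle B\rangle$ be that block. The hierarchy *fits* $g$ if $g(B)=g(\langle B\rangle)$ for every $B$. In other words, the output depends only on the lowest common ancestor of the values present. Let $D(g)$ be the least depth of a fitting hierarchy, with $D(g)=\infty$ if there is none.

**Theorem 3.** *Let $g$ be nonconstant, and let $D=D(g)$, $K\ge2Q$ and $P\ge1$. In the asymptotic statements, $g$, $\beta\ge0$ and $\delta\le1/(16Q^4)$ are fixed.*

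*(a) If $D<\infty$, then*
$$\tfrac14\big(K^{D-1}/P\big)^{1/D}\le\nu(\mathbf f,P)\le\big\lceil(K^{D-1}/P)^{1/D}\big\rceil.$$
*Hence $N^\star=K^{\max\{0,\,1-(1+\beta)/D\}+o(1)}$ when $P=\Theta(K^\beta)$. Moreover, $N^\star=1$ whenever $P\ge(12Q^5\delta^{-2})^DK^{D-1}$.*

*(b) If $D=\infty$, then $\nu(\mathbf f,P)\ge K/4$. Hence $N^\star=\Theta(K/\log K)$ for $1\le P\le K^\beta$.*

*Proof.* See Appendix E. ∎

The maximum is fitted by the hierarchy
$$\Pi_j=\big\{\{0,\dots,j\},\{j+1\},\dots,\{Q-1\}\big\},\qquad 0\le j\le Q-1.\tag{4}$$
No shallower hierarchy fits it. Indeed, the nested sets $\{0,\dots,j\}$ have different maxima, so their levels must increase strictly. Thus $D=Q-1$, and the maximum needs $K^{1-1/(Q-1)+o(1)}$ antennas at constant power $P\ge1$. For the eight-symbol alphabet in the experiments of [3], the exponent is $6/7$.

The pair $(\max,\min)$ has $D=\infty$ for $Q\ge3$, since the overlapping sets $\{0,1\}$ and $\{1,2\}$ would both have to be blocks. In this class of functions, every conflict is visible in two outputs.

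**Proposition 2.** *For $g=(g_1,\dots,g_L)$, the depth $D(g)$ is finite if and only if $D((g_i,g_j))$ is finite for all $i,j\in[L]$.*

*Proof.* See Appendix F. ∎

### B. Special Case II: Order Statistics and Sums

**Corollary 1.** *Let $K\ge4$, $P\ge1$ and $1\le r\le K/2$. For the $r$-th largest input, $\nu$ is within absolute constant factors of $r+(K^{Q-2}/P)^{1/(Q-1)}$.*

*Proof.* See Appendix G. ∎

For the mean, the sum of squares and the product with $Q\ge3$, every background in $\{1,2\}^{K-1}$ separates the pair $12$. Remark 3 then gives $\nu\ge\lfloor(K-1)/2\rfloor$. By Theorem 2 and Lemma 2, these functions and the median need $\Theta(K/\log K)$ antennas under the asymptotic assumptions of Theorem 3(b). Of the four functions in the modulation experiment of [3], only the maximum can be computed with a smaller order of antennas than decoding all inputs.

## VI. Conclusion

In one use of a Rayleigh channel without transmitter CSI, the outputs of a vector function compete for the distances of a single constellation. For symmetric functions on a fixed alphabet and small error probability, a small semidefinite program measures this competition up to logarithmic factors. Two outputs that each need one antenna can together need $\Theta(K/\log K)$.

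We have not closed the logarithmic gap in Theorem 2, and our decoders use exhaustive search. Non-symmetric functions and the full trade-off between antennas and time slots remain open.

## Appendix

### A. Proof of Lemma 1

The CP can subtract the mean of $\mathbf y$ given $\mathbf H$. What remains is
$$\sum_{j=0}^m\sqrt{p_j}\,\xi_j\mathbf g_j+\mathbf z,\qquad\text{where }\sqrt{p_j}\,\mathbf g_j=\tfrac12\sum_{k\in S_j}\mathbf H_k(\mathbf x_k^+-\mathbf x_k^-).$$
The $\mathbf g_j$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ vectors; if $p_j=0$, take an auxiliary one. Given the $\mathbf g_j$, the rest of $\mathbf H$ is independent of the signs and of the remaining signal, so it can be discarded.

For $J\subseteq[m]$, let $q_J$ be the density of $\sum_{j\in J}\sqrt{p_j}\xi_j\mathbf g_j+\mathbf z$ given $(\mathbf g_j)_{j\in J}$. Consider sending one more sign, with power $p$ and along a fresh known Gaussian vector $\mathbf g$, through this interference. The Bhattacharyya parameter of this binary channel is
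$$Z_J(p)=\mathbb E\int\sqrt{q_J(\mathbf u-\sqrt p\,\mathbf g)\,q_J(\mathbf u+\sqrt p\,\mathbf g)}\;d\mathbf u .$$
Put $\phi_J=1-Z_J$. We use three facts.

*(i) Comparison of powers.* Identify $\mathbb C^{N_r}$ with $\mathbb R^{2N_r}$, and let $\psi$ be the unitary Fourier transform of $\sqrt{q_J}$. By Plancherel's theorem, $|\psi|^2$ is a probability density, and the integral above equals
$$\int|\psi(\mathbf w)|^2e^{2i\sqrt p\langle\mathbf w,\mathbf g\rangle}d\mathbf w.$$
Averaging over $\mathbf g$ gives
$$Z_J(p)=\mathbb E\int|\psi(\mathbf w)|^2e^{-p\|\mathbf w\|^2}d\mathbf w .$$
Thus $\phi_J$ is concave and nondecreasing, with $\phi_J(0)=0$. It follows that $\phi_J(p')\ge\min\{1,p'/p\}\,\phi_J(p)$ for $p>0$.

*(ii) Less interference helps.* Adding interferers is a processing of the channel output, so $\phi_J\ge\phi_{[m]}$. Also, $\phi_\emptyset(p)=1-(1+p)^{-N_r}\le N_rp$.

*(iii) Standard binary bounds* (see [19]). Let $\pi$ be the smaller posterior probability of a uniform sign. The Bayes error is $\mathbb E\pi$, and $Z=2\,\mathbb E\sqrt{\pi(1-\pi)}$. Jensen's inequality gives $1-Z\ge\kappa(\mathbb E\pi)$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$, so the mutual information is at least $1-Z$ bits.

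Facts (ii) and (iii) give $\kappa(\varepsilon)\le\phi_{[m]}(p_0)\le N_rp_0$. This proves the first claim and shows that $p_0>0$.

Next, let $\mathbf y'=\sum_{j\ge1}\sqrt{p_j}\xi_j\mathbf g_j+\mathbf z$ and $\mathbf G=(\mathbf g_1,\dots,\mathbf g_m)$. Using (iii), (i) and (ii) in turn,
$$I(\xi_j;\mathbf y'\mid\mathbf G)\ge\phi_{[m]\setminus\{j\}}(p_j)\ge\min\{1,p_j/p_0\}\,\phi_{[m]}(p_0)\ge\min\{1,p_j/p_0\}\,\kappa(\varepsilon).$$
The signs are independent, and the Gaussian law maximizes entropy. Hence
$$\sum_{j\ge1}I(\xi_j;\mathbf y'\mid\mathbf G)\le I(\xi_1,\dots,\xi_m;\mathbf y'\mid\mathbf G)\le N_r\log_2\Big(1+\sum_{j\ge1}p_j\Big).$$
Each node contributes at most $P$ to $\sum_jp_j$, which proves (1). ∎

### B. Two Decoding Steps

With $N_t=1$, write $\mathbf y=\mathbf H\mathbf x+\mathbf z$, where $\mathbf x\in\mathbb C^K$ and $\mathbf H$ has columns $\mathbf h_k$. Each decoding stage uses its own group of $n$ antennas, so different stages see independent channels and noises. For a guess $\mathbf u\in\mathbb C^K$ that is independent of the current group, put $V(\mathbf u)=1+\|\mathbf x-\mathbf u\|^2$.

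*Energy test.* Let $T(\mathbf u)=\|\mathbf y-\mathbf H\mathbf u\|^2/n$. Then $T/V$ is the mean of $n$ independent unit exponentials. Chernoff's bound gives
$$\mathbb P\big[T/V\notin[\tfrac12,2]\big]\le2e^{-n/6},\qquad\mathbb P[T/V\le t]\le(et)^n.\tag{5}$$

*Matched filter.* Let $\hat x_k=u_k+\mathbf h_k^{\mathsf H}(\mathbf y-\mathbf H\mathbf u)/\|\mathbf h_k\|^2$. Given $\mathbf h_k$, the error $\hat x_k-x_k$ is circular Gaussian with variance at most $V(\mathbf u)/\|\mathbf h_k\|^2$. Therefore
$$\mathbb P\big[\max_k|\hat x_k-x_k|>r\big]\le K\,\mathbb E\,e^{-r^2\|\mathbf h_1\|^2/V(\mathbf u)}=K\big(1+r^2/V(\mathbf u)\big)^{-n}.\tag{6}$$

**Lemma 2.** *Fix an integer $q\ge2$ and $\beta\ge0$, and let $1\le P\le K^\beta$. Suppose that $|x_k-\sqrt P\,b_k/(q-1)|^2\le(\ln K)^3/K$ for all $k$, where $b_k\in\{0,\dots,q-1\}$. Then $(1+o(1))K\ln q/\ln(KP)$ antennas recover $\mathbf b$ with error probability $o(1)$.*

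*Proof.* Fix $\gamma\in(0,1/2)$, and put $\sigma^2=1+(\ln K)^3$. With
$$n_1=\Big\lceil\frac{K\ln q}{(1-2\gamma)\ln(KP)}\Big\rceil$$
antennas, select any $\mathbf u=\sqrt P\,\mathbf b'/(q-1)$, with $\mathbf b'\in\{0,\dots,q-1\}^K$, that satisfies $T(\mathbf u)\le2\sigma^2$. By (5), the true $\mathbf b$ qualifies with probability $1-o(1)$. The probability that some candidate with $V(\mathbf u)>(KP)^{1-\gamma}$ qualifies is at most
$$q^K\big(2e\sigma^2(KP)^{\gamma-1}\big)^{n_1}=o(1).$$
So we may assume that $V(\mathbf u)\le K^{1-\gamma}P$.

Now apply (6) with $n_2=\lceil K^{1-\gamma/2}\rceil=o(n_1)$ antennas and $r=\sqrt P/(4q)$. The failure probability is $o(1)$, and for large $K$ rounding the $\hat x_k$ gives $\mathbf b$. Finally, let $\gamma$ tend to zero. ∎

### C. Proof of Theorem 2 and Proposition 1

**Lower bound.** Take any scheme with $N_r$ antennas and error probability at most $\delta$. Put
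$$\eta=Q^{-4},\qquad M=\lceil2Q^4N_r\log_2(2+KP)\rceil .$$
Draw $\omega$ and an independent uniform node $k$. Let $\Delta^{(i)}$ denote the squared distances of the constellation $\mathscr E_i(\cdot,\omega)$.

We show that $\Delta^{(k)}$ violates each constraint in (2) and (3) with probability at most $3\eta$. There are at most $Q^4/4$ constraints, so some realization is $M$-admissible. This gives $\nu\le M\le3Q^4N_r\log_2(2+KP)$.

*Constraint (2).* Give the other nodes a background that separates $ab$, and let a uniform sign choose $s_k\in\{a,b\}$. The value of $\mathbf f$ reveals this sign. Hence the Bayes error $\varepsilon$ given $(k,\omega)$ has mean at most $\delta$.

By Markov's inequality, $\varepsilon\le1/16$ except with probability $16\delta\le\eta$. In that case $\kappa(\varepsilon)\ge1/2$. Lemma 1 with $m=0$ then gives $N_r\Delta^{(k)}_{ab}\ge2$, which implies (2).

*Constraint (3).* Let $m=m(ab,cd)>M$ be attained by the background $\mathbf t$. Order the nodes uniformly at random, independently of $\omega$, and assign inputs as follows.

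- The first node is $k$. The sign $\xi_0$ gives it $a$ or $b$.
- The next $2m$ nodes form pairs $(i_j,i_j')$, $j\in[m]$. The sign $\xi_j$ gives the $j$-th pair either $(c,d)$ or $(d,c)$.
- The other nodes receive the remaining entries of $\mathbf t$.

The background of node $k$ is always a permutation of $\mathbf t$, so the value of $\mathbf f$ reveals $\xi_0$. As before, the Bayes error given the ordering and $\omega$ is at most $1/16$, except with probability $\eta$.

Let $R$ be the number of $j$ with $\Delta^{(i_j)}_{cd}\ge\Delta^{(k)}_{cd}$. Given $\omega$, the nodes $k,i_1,\dots,i_m$ are exchangeable. Since $m>1/\eta$,
$$\mathbb P[R<\eta m]\le\frac{\lceil\eta m\rceil}{m+1}\le2\eta .$$
In Lemma 1 we have $p_0=\Delta^{(k)}_{ab}/4$ and $p_j\ge\Delta^{(i_j)}_{cd}/4$. Outside the two bad events, (1) therefore gives
$$\frac{\eta m}{2}\min\Big\{1,\frac{\Delta^{(k)}_{cd}}{\Delta^{(k)}_{ab}}\Big\}\le N_r\log_2(1+KP)\le\frac{\eta M}2 .$$
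Because $m>M$, the minimum cannot equal one. Hence $m\Delta^{(k)}_{cd}\le M\Delta^{(k)}_{ab}$, which is (3).

**Reduction to a scalar constellation.** Any constellation can be placed isometrically in $\mathbb C^Q$. For a uniform unit vector $\mathbf w\in\mathbb C^Q$ and any $\mathbf v\ne\mathbf 0$,
$$\mathbb P\big[|\mathbf w^{\mathsf H}\mathbf v|^2<t\|\mathbf v\|^2\big]=1-(1-t)^{Q-1}\le Qt.$$
Take $t=Q^{-3}$ and a union bound over the pairs of symbols. For some $\mathbf w$, the scalar constellation $x(a)=\mathbf w^{\mathsf H}\mathbf x(a)$ then satisfies
$$Q^{-3}\Delta_{ab}\le|x(a)-x(b)|^2\le\Delta_{ab}\quad\text{for all }ab.\tag{7}$$
Its peak power is no larger. If $\mathbf x$ is $M$-admissible, then $x$ is $Q^3M$-admissible. The upper bound in Theorem 2 thus follows from Proposition 1, which we now prove.

**A stability property.** Let $x$ be a scalar $M$-admissible constellation, and put $\mu=4M+4$. Define the *load* of an input by
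$$W(\mathbf s)=\max\Big(\{1\}\cup\big\{n\Delta_{cd}:\ n=\min\{n_c(\mathbf s),n_d(\mathbf s)\}\ge\mu\big\}\Big),$$
where $cd$ ranges over all pairs.

**Lemma 3.** *If $8M|x(s_k)-x(s_k')|^2<\min\{W(\mathbf s),W(\mathbf s')\}$ for all $k$, then $\mathbf f(\mathbf s)=\mathbf f(\mathbf s')$.*

*Proof.* If either load equals one, then by (2) no pair $s_ks_k'$ is relevant. Changing the coordinates one at a time proves the claim.

Otherwise, let the two loads be attained by $(cd,n)$ and $(c'd',n')$. By symmetry, assume $n\le n'$. Let $A$ consist of $\lfloor n/4\rfloor$ positions where $\mathbf s$ equals $c$ and $\lfloor n/4\rfloor$ positions where it equals $d$. Since $|A|\le n'/2$, each of $c'$ and $d'$ occurs at least $n'/2$ times in $\mathbf s'$ outside $A$.

Change $\mathbf s$ into $\mathbf s'$ one coordinate at a time, first outside $A$ and then inside $A$. Suppose that some step, from $a$ to $b$, changes $\mathbf f$.

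- In the first phase, the background contains at least $\lfloor n/4\rfloor$ copies of each of $c$ and $d$. This number exceeds $M$ and is at least $n/8$. So (3) gives $M\Delta_{ab}\ge W(\mathbf s)/8$.
- In the second phase, the background contains at least $n'/2>M$ copies of each of $c'$ and $d'$. So (3) gives $M\Delta_{ab}\ge W(\mathbf s')/2$.

Both conclusions contradict the hypothesis. ∎

**The decoder.** Let $\mathcal U$ be the set of transmit vectors of the inputs that differ from a constant input in at most $Q\mu$ positions. Then $|\mathcal U|\le Q(KQ)^{Q\mu}$.

Let $b$ be the most frequent symbol of the true input $\mathbf s$. Keep the entries whose symbol occurs fewer than $\mu$ times, and replace all other entries by $b$. This produces some $\mathbf u\in\mathcal U$ with
$$V(\mathbf u)=1+\sum_{c\ne b:\ n_c(\mathbf s)\ge\mu}n_c(\mathbf s)\Delta_{cb}\le Q\,W(\mathbf s).$$

*Stage 1.* Use $n_1=\lceil6\ln(4|\mathcal U|/\delta)\rceil$ antennas. Let $\hat{\mathbf u}$ minimize $T$ over $\mathcal U$, and let $\hat T$ be the minimum. By (5), with probability at least $1-\delta/2$ we have $T/V\in[1/2,2]$ throughout $\mathcal U$. On this event,
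$$V(\hat{\mathbf u})\le2\hat T,\qquad\hat T\le2Q\,W(\mathbf s).$$

*Stage 2.* Use $n_2=\lceil131\,QM\ln(2K/\delta)\rceil$ antennas for the matched filter around $\hat{\mathbf u}$, and put $r^2=\hat T/(65QM)$. Then $r^2/V(\hat{\mathbf u})\ge1/(130QM)$. By (6), all $\hat x_k$ are within $r$ of the truth, except with probability $\delta/2$.

*Output.* Choose any input $\mathbf s'$ such that $|\hat x_k-x(s_k')|\le r$ for all $k$ and $W(\mathbf s')\ge\hat T/(2Q)$. Output $\mathbf f(\mathbf s')$.

When both stages succeed, the true input qualifies. Moreover, every qualifying $\mathbf s'$ satisfies
$$8M|x(s_k)-x(s_k')|^2\le32Mr^2<\frac{\hat T}{2Q}\le\min\{W(\mathbf s),W(\mathbf s')\}.$$
Lemma 3 shows that the output is correct. Finally, $\mu\le8M$ gives $\ln|\mathcal U|\le9QM\ln(KQ)$, and hence $n_1+n_2\le200\,QM\ln(KQ/\delta)$. ∎

### D. Proof of Theorem 1

*(a)* For $f_+$, the nodes holding $2$ send $\sqrt P$ and the others stay silent. The CP raises the alarm if $|y|^2>\ln(1/\delta)$. The false-alarm probability is $\delta$, and the miss probability is at most $\ln(1/\delta)/(1+P)\le\delta$. The scheme for $f_-$ is symmetric.

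*(b)* Both choices of $\mathbf f$ determine $(f_+,f_-)$. For each node $k$, consider two experiments with independent uniform inputs:

- In experiment $+$, we have $s_k\in\{1,2\}$ and all other inputs lie in $\{0,1\}$. Here $f_+$ reveals $s_k$.
- In experiment $-$, we have $s_k\in\{0,1\}$ and all other inputs lie in $\{1,2\}$. Here $f_-$ reveals $s_k$.

Let $\varepsilon_k$ be the larger of the two Bayes errors for $s_k$ given $\omega$. Then $\mathbb E\,\varepsilon_k\le2\delta$, so we can fix $\omega$ with $\sum_k\varepsilon_k\le2\delta K$.

Put $w_k=\min\{\Delta^{(k)}_{01},\Delta^{(k)}_{12}\}$, and list the nodes in order of decreasing $w_k$. Fix $\eta\in(4\delta,1)$. Among the last $\lceil\eta K\rceil$ nodes, some node $k$ has $\varepsilon_k\le2\delta/\eta<1/2$. At least $(1-\eta)K-1$ nodes precede it.

Choose the experiment in which the two signals of node $k$ are at squared distance $w_k$, and apply Lemma 1 with singleton sets. Every preceding node $j$ has $p_j\ge w_j/4\ge w_k/4=p_0$. So (1) yields
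$$\kappa(2\delta/\eta)\big((1-\eta)K-1\big)\le N_r\log_2(1+KP).$$
Taking the supremum over $\eta$ proves (b).

*(c)* Let $\lambda=(\ln K)^3/K$, and use the constellation $x(0)=0$, $x(1)=\sqrt\lambda$, $x(2)=\sqrt P$. Lemma 2 with $q=2$ identifies the nodes holding $2$, using $(1+o(1))K/\log_2(KP)$ antennas.

On a fresh group of antennas, subtract the signals of those nodes. It remains to find the set of values held by the other nodes, if there are any. This is a symmetric function of binary inputs with $m(01,01)=0$, because a background containing both symbols separates nothing. The constellation $\{0,\sqrt\lambda\}$ is therefore $\lceil1/\lambda\rceil$-admissible for it.

By Proposition 1, a further $O(K/(\ln K)^2)$ antennas achieve error probability $\delta/2$. This number is $o(K/\ln(KP))$. The CP now knows the set of values present, which determines $\mathbf f$. ∎

### E. Proof of Theorem 3

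**From a constellation to a hierarchy.** Suppose that $g(B\cup\{a\})\ne g(B\cup\{b\})$ for a nonempty set $B$. Since $K\ge2Q$, there are backgrounds whose set of values is $B$, so $ab$ is relevant. For distinct $c,d\in B$, use each other symbol of $B$ once and split the remaining positions between $c$ and $d$. This gives
$$m(ab,cd)\ge\lfloor(K-Q+1)/2\rfloor\ge K/4.\tag{8}$$

Take an $M$-admissible constellation of peak power at most $P$, with $M<K/4$. Put $\rho=K/(4M)>1$ and $\theta_j=\rho^j/M$. Let $G_j$ be the graph on $\mathcal Q$ whose edges are the pairs with $\Delta_{ab}<\theta_j$, and let $\Pi_j$ be its partition into components. All squared distances are at most $4P$. Stopping at the first $j$ with $\theta_j>4P$ therefore gives a hierarchy.

We show that this hierarchy fits $g$. Let $j=\ell(B)$, let $B'\supseteq B$, and let $ab$ be an edge of $G_j$. We claim that $g(B'\cup\{a\})=g(B'\cup\{b\})$.

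- If $j=0$, then $M\Delta_{ab}<1$, so $ab$ is not relevant by (2).
- If $j\ge1$, then $B$ contains symbols $c,d$ in different components of $G_{j-1}$, so $\Delta_{cd}\ge\theta_{j-1}$. If the claim failed, (3) and (8) would give $\Delta_{ab}\ge\rho\,\theta_{j-1}=\theta_j$. This is impossible for an edge of $G_j$.

Taking $a\in B'$ shows that adding a neighbor in $G_j$ does not change $g$. Growing $B$ to its component gives $g(B)=g(\langle B\rangle)$.

Hence $M<K/4$ forces $D<\infty$ and $\theta_{D-1}\le4P$. The latter inequality reads $M\ge\frac14(K^{D-1}/P)^{1/D}$. If $M\ge K/4$, this bound holds anyway because $P\ge1$. This proves both lower bounds on $\nu$.

**From a hierarchy to a constellation.** Take a fitting hierarchy of depth $D$, and numbers $0=\lambda_0\le\lambda_1\le\dots\le\lambda_D$. Assign orthonormal vectors $\mathbf e_{j,C}$ to the pairs $(j,C)$ with $j\in[D]$ and $C\in\Pi_{j-1}$. Put
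$$\mathbf x(a)=\sum_{j=1}^D\sqrt{\tfrac12(\lambda_j-\lambda_{j-1})}\;\mathbf e_{j,C_j(a)},\tag{9}$$
where $C_j(a)$ is the block of $\Pi_{j-1}$ that contains $a$. Then $\Delta_{ab}=\lambda_{\ell(\{a,b\})}$ and $\|\mathbf x(a)\|^2\le\lambda_D$.

Choose $M=\lceil(K^{D-1}/P)^{1/D}\rceil\le K$ and
$$\lambda_j=(K/M)^{j-1}/M,\qquad j\ge1.\tag{10}$$
Then $\lambda_D\le P$.

If $\ell(\{a,b\})\le\ell(B)$, then $a$ and $b$ share a block at every level from $\ell(B)$ upward, so $\langle B\cup\{a\}\rangle=\langle B\cup\{b\}\rangle$. A background with set of values $B$ can therefore separate $ab$ only if $\ell(\{a,b\})>\ell(B)$. In that case (10) gives $M\Delta_{ab}\ge1$, and $M\Delta_{ab}\ge K\Delta_{cd}$ for all $c,d\in B$. The constellation is thus $M$-admissible.

The asymptotic statements now follow from Theorem 2. The upper bound in (b) is Lemma 2 with $q=Q$.

**One antenna.** Put $\tau=2Q/\delta$ and $\alpha=3Q^3\tau^2=12Q^5\delta^{-2}$. Use (9) with $\lambda_j=\alpha^jK^{j-1}$ for $j\ge1$, and project to a scalar constellation as in (7). The peak power is at most $\alpha^DK^{D-1}$.

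Let $B$ be the set of values present. For each $b\in\mathcal Q$, the CP computes
$$T_b=\Big|y-x(b)\sum_kh_k\Big|^2 .$$
This is a unit exponential multiplied by $V_b=1+\sum_k|x(s_k)-x(b)|^2$. Let $j=\ell(B\cup\{b\})=\max_k\ell(\{s_k,b\})$. Then
$$V_b\le2(\alpha K)^j,\qquad\text{and}\qquad V_b\ge Q^{-3}\alpha(\alpha K)^{j-1}\ \text{ if }j\ge1.$$

With probability at least $1-\delta$, all $Q$ exponentials lie in $[1/\tau,\tau]$. Since $\alpha>2Q^3\tau^2$, the ranges of $T_b$ for different $j$ are then disjoint. The CP thus learns $\ell(B\cup\{b\})$ for every $b$. The symbols that minimize this level form exactly $\langle B\rangle$, and the CP outputs $g(\langle B\rangle)$. ∎

### F. Proof of Proposition 2

Call a family of subsets of $\mathcal Q$ a *tree* if it contains $\mathcal Q$ and all singletons, and any two members are nested or disjoint. Define $\langle B\rangle$ as the smallest member containing $B$, and define fitting as before. A larger tree still fits, because passing from $B$ to a set between $B$ and $\langle B\rangle$ does not change $g$.

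Finite depth is equivalent to the existence of a fitting tree. In one direction, take the blocks of a hierarchy together with the singletons. In the other, let $\Pi_j$ consist of the maximal members among those of size at most $j+1$.

Consider a tree that fits one output $g_i$. For a member $C$ with $1<|C|<Q$, let $C^+$ be its parent. Call $C$ *essential* if $g_i(C)\ne g_i(C^+)$. The essential members, the singletons and $\mathcal Q$ still form a tree that fits $g_i$.

We claim that an essential $C$ belongs to every tree that fits $g_i$. Suppose that a second such tree omits $C$. Its smallest member containing $C$ then contains some $d\notin C$. Pick $c\in C^+\setminus C$. The second tree gives
$$g_i(C\cup\{d\})=g_i(C),\qquad g_i(C\cup\{c,d\})=g_i(C\cup\{c\}).$$
In the first tree, $\langle C\cup\{c\}\rangle=C^+$ and $\langle C\cup\{d\}\rangle\supseteq C^+$. Therefore
$$g_i(C\cup\{c\})=g_i(C^+),\qquad g_i(C\cup\{c,d\})=g_i(C\cup\{d\}).$$
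These four equalities give $g_i(C)=g_i(C^+)$, a contradiction.

If every two outputs have a common fitting tree, then any two essential sets of any outputs are nested or disjoint. All essential sets, the singletons and $\mathcal Q$ then form a tree that fits every output. The converse is immediate. ∎

### G. Proof of Corollary 1

Put $M_0=(K^{Q-2}/P)^{1/(Q-1)}$.

For the upper bound, take $M=\max\{r,\lceil M_0\rceil\}\le K$, and use (9) and (10) with the hierarchy (4). Then $\Delta_{ab}=\lambda_b$ for $a<b$, and the peak power is at most $P$. A background that separates $a<b$ has at most $r-1$ entries that are at least $b$. Hence $m(ab,cd)>M$ forces $c,d<b$, and (2) and (3) follow from (10).

For the lower bound, a background with $r-1$ ones and $K-r$ zeros separates $01$. Remark 3 gives $\nu\ge\max\{1,r-1\}$.

For $b\ge2$, take $r-1$ copies of $b$, and split the other $K-r$ entries evenly between $b-1$ and $b-2$. This background separates $\{b-1,b\}$ and contains at least $K/8$ copies of each of $b-1$ and $b-2$. If $M=\nu<K/8$, then (2) and repeated use of (3) give
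$$4P\ge\Delta_{Q-2,Q-1}\ge\frac1M\Big(\frac K{8M}\Big)^{Q-2}.$$
Hence $\nu\ge M_0/8$. The same bound is immediate if $\nu\ge K/8$. ∎
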